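\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}

\title{On the Price of Causal Learning Rates in Federated SGD\\ with Energy Harvesting Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy harvesting makes the number of clients in federated learning fluctuate between rounds. Shen, Yang and Xu scale the learning rate with the square root of this number, and bound the time-averaged squared gradient norm by $\mathcal{O}(1/\sqrt{n_{\min}T})$. We determine how far better learning rates can improve this bound. The setting is smooth non-convex losses, IID data with bounded gradient variance, and deterministic rates in the standard range that do not depend on observed gradients. We characterize the worst case of parallel SGD, up to universal constants, for every participation sequence, every such sequence of rates and every weighting of the iterates. The result also covers local SGD with small steps. The best time-averaged error turns out to be governed by a harmonic mean of sliding-window client counts. For long horizons and $\kappa=n_{\max}/n_{\min}$, every time-invariant rule with fixed memory can lose a factor $\Omega(\sqrt\kappa)$, so the $n_{\min}$ bound is tight for all such rules. The best causal rule loses $\Theta(\log\kappa/\log\log\kappa)$ in the worst case, and $\Theta(\log T/\log\log T)$ if rounds may be empty.
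\end{abstract}

\section{Introduction}

In federated learning (FL) with energy harvesting (EH) devices, a client can join a round only if it has collected enough energy \cite{guler,hamdi,shen}. The number $n_t$ of participants therefore varies over time, and the server must set its learning rate before it knows how many clients will come later. Shen, Yang and Xu \cite{shen} studied parallel and local stochastic gradient descent (SGD) under an arbitrary sequence with $n_{\min}\le n_t\le n_{\max}$. With rates proportional to $\sqrt{n_t}$ they proved
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\Eb\norm{\nabla f(x_t)}^2=\mathcal{O}\Big(\frac1{\sqrt{n_{\min}T}}\Big).
\end{equation}
One poor round determines this bound, and one empty round makes it vacuous. It is natural to ask what should replace $n_{\min}$, and whether the improvement is available without knowledge of future energy arrivals.

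Much is known if only the best iterate matters. Ghadimi and Lan \cite{ghadimi} bound an average weighted by the learning rates. Lin et al.\ \cite{lin} analyze rates proportional to $n_t^\beta$, and their best-iterate bound favors $\beta=1$. Drori and Shamir \cite{drori} and Arjevani et al.\ \cite{arjevani} prove lower bounds for a constant supply of samples. Tyurin \cite{tyurin} finds the optimal time for zero-respecting methods to visit a near-stationary point under arbitrarily varying computing power. In the convex case, Grimmer and Shen \cite{grimmer} compute the worst-case final objective gap of SGD for general rate schedules.

The left side of \eqref{eq:source} behaves differently. It charges for the model in service in every round, in the manner of local regret \cite{hazan}, so periods of low participation cannot be ignored. Small steps in such a period leave a possibly poor model in place. Large steps inject noise, and on a non-convex loss this noise can be stored as function value and return much later as a large gradient. The results above do not capture this coupling between rounds.

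In this paper, we give a formula that captures it up to universal constants (Theorem~\ref{thm:formula}). We keep the smoothness and IID assumptions of \cite{shen} and consider deterministic rates that do not depend on gradients. Optimizing the formula gives the best error for each participation sequence (Theorem~\ref{thm:offline}). For long horizons, we then show that no time-invariant rule with fixed memory improves on \eqref{eq:source} for all sequences (Theorem~\ref{thm:memory}), and we find the order of the best competitive ratio of a causal rule (Theorem~\ref{thm:causal}). Our hard instance builds on two ideas of \cite{drori}: noise in fresh coordinates can raise the loss, and a continuity argument can place a large gradient at a prescribed iteration. The new step is to couple them, so that the loss stored by noise is released at many prescribed later times.

\section{The EHFL Framework}

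\mypara{Federated learning model.}
The server minimizes $f(x)=\Eb_\xi\, l(x;\xi)$ over $\Rb^d$. In round $t\in\{0,\dots,T-1\}$, each of $n_t$ clients starts from $x^i_{t,0}=x_t$ and takes $K$ steps
\[
x^i_{t,\tau+1}=x^i_{t,\tau}-\eta_t\nabla l(x^i_{t,\tau};\xi^i_{t,\tau}),\qquad \tau=0,\dots,K-1,
\]
with independent samples. The next model $x_{t+1}$ is the average of the $x^i_{t,K}$. This is parallel SGD if $K=1$ and local SGD if $K>1$. If $n_t=0$, we set $\eta_t=0$ and $x_{t+1}=x_t$.

\mypara{Energy harvesting model.}
There are $M$ clients with batteries of capacity $E_{\max}$. Client $i$ harvests $A_i(t)\in\{0,1\}$ units in round $t$ and spends one unit whenever it participates. As in the theorems of \cite{shen}, we treat the resulting sequence $n=(n_0,\dots,n_{T-1})$ as given. Every sequence in $\{0,\dots,M\}^T$ arises from some initial charge and arrival pattern. Indeed, with $E_{\max}=1$, the \emph{Greedy} scheduler that activates every charged client has $n_{t+1}=\sum_iA_i(t)$.

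\section{Limits of convergence for EHFL}

We first evaluate an arbitrary sequence of learning rates. We then optimize the rates with full knowledge of $n$, with fixed memory, and causally. All proofs are in the Appendix. The symbol $\asymp$ denotes equality up to universal constant factors, and $c,C>0$ denote universal constants.

\subsection{Arbitrary learning rates}

\subsubsection{Assumptions}

Fix $L,\Delta,\sigma>0$.

\begin{Assumption}\label{as:smooth}
Every $l(\cdot;\xi)$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$.
\end{Assumption}

\begin{Assumption}\label{as:noise}
At every client and every $x$, $\Eb_\xi\nabla l(x;\xi)=\nabla f(x)$ and $\Eb_\xi\norm{\nabla l(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{Assumption}

\begin{Assumption}\label{as:rate}
The normalized rates $\gamma_t:=KL\eta_t$ lie in $[0,1]$. They are deterministic functions of $n$ and the problem parameters.
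\end{Assumption}

The first two assumptions are those of \cite{shen}, and the third contains all the rates considered there.

\subsubsection{Main result}

For weights $p_0,\dots,p_{T-1}\ge0$, let
\[
\Rc_p(n,\gamma):=\sup\ \sum_{t=0}^{T-1}p_t\,\Eb\norm{\nabla f(x_t)}^2 .
\]
The supremum is taken for the given $n$ and $\gamma$, over all dimensions, losses, data distributions and initial points that satisfy Assumptions~\ref{as:smooth} and~\ref{as:noise}. Put
\[
\nu:=\frac{\sigma^2}{KL\Delta},\qquad w_t:=\frac{\nu\gamma_t^2}{n_t}\quad(w_t:=0\text{ if }n_t=0).
\]
An interval of rounds $\{t,\dots,t'\}$ is a \emph{stall} if $\gamma_t+\dots+\gamma_{t'-1}\le1$. Its weight is $p_t+\dots+p_{t'}$. Let $\mu_t$ be the largest weight of a stall contained in $\{t,\dots,T-1\}$, with $\mu_T=0$, and define
\begin{equation}\label{eq:Phi}
\Phi_p(n,\gamma):=\mu_0+\sum_{t=0}^{T-1}w_t\,\mu_{t+1}.
\end{equation}

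\begin{Theorem}\label{thm:formula}
Suppose Assumptions~\ref{as:smooth}--\ref{as:rate} hold. For all $K$, $T$, $n$, $\gamma$ and $p$,
\[
\Rc_p(n,\gamma)\ge10^{-7}L\Delta\,\Phi_p(n,\gamma).
\]
Conversely, $\Rc_p(n,\gamma)\le10^3L\Delta\,\Phi_p(n,\gamma)$ provided that
\begin{equation}\label{eq:drift}
K=1\qquad\text{or}\qquad\gamma_tn_t\le1\ \text{ for all }t.
\end{equation}
\end{Theorem}

\begin{Remark}\normalfont
The initial gap supplies $\Delta$ units of loss, and the noise of round $t$ supplies about $\Delta w_t$ more. In the worst case, each unit is spent in the heaviest stall that follows its arrival. The hard instance has a finite dataset and additive noise of norm exactly $\sigma$, with the same distribution in every round. We have not optimized the constants.
\end{Remark}

\begin{Remark}\normalfont
Condition \eqref{eq:drift} keeps the effect of client drift below that of the sampling noise. The local SGD rates in \cite[Theorem~2]{shen} have $\gamma_t\le1/\sqrt{120T}$, so they satisfy it once $T\ge n_{\max}^2/120$.
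\end{Remark}

From now on $p_t\equiv1$, so the weight of a stall is its length. We write $\Phi$ for $\Phi_p$ and $\Rc:=\Rc_p/T$ for the worst case of the left side of \eqref{eq:source}.

\subsection{Offline learning rates}

Let $\Rc^*(n):=\inf_\gamma\Rc(n,\gamma)$ be the best error when $n$ is known in advance. With $N_t(m):=n_{t-m}+\dots+n_{t-1}$ and $1/0=\infty$, define
\[
W_m(n):=m+\nu\sum_{t=m}^{T-1}\frac1{N_t(m)},\qquad W(n):=\min_{1\le m\le T}W_m(n).
\]

\begin{Theorem}\label{thm:offline}
Suppose Assumptions~\ref{as:smooth}--\ref{as:rate} hold. For $K=1$ and every sequence $n$, possibly with empty rounds,
\[
\Rc^*(n)\asymp\frac{L\Delta}{T}W(n)=\min_{1\le m\le T}\Big\{\frac{L\Delta m}{T}+\frac{\sigma^2}{T}\sum_{t=m}^{T-1}\frac1{n_{t-m}+\dots+n_{t-1}}\Big\}.
\]
For $K>1$ we still have $\Rc^*(n)\ge cL\Delta W(n)/T$. If also $1\le n_t\le n_{\max}$ for all $t$, then $\Rc^*(n)\le CL\Delta(W(n)+n_{\max}^2)/T$.
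\end{Theorem}

\begin{Remark}\normalfont
The rates that attain this bound cut time into windows of length $m$ and set $\gamma_t$ to $n_t$ divided by the total count of its window. They scale linearly with fast fluctuations of $n_t$ and do not respond to slow ones. A fixed function of $n_t$ cannot do both, as the next result shows.
\end{Remark}

\subsection{Learning rates with fixed memory}

\begin{Theorem}\label{thm:memory}
Suppose Assumptions~\ref{as:smooth}--\ref{as:rate} hold. Fix $K\ge1$, a memory $h\ge1$ and integers $1\le n_{\min}\le n_{\max}$. For every $T\ge T_0(\nu,h,n_{\min},n_{\max})$ there is a sequence $n\in\{n_{\min},n_{\max}\}^T$ such that
\[
\Rc^*(n)\le C\sigma\sqrt{\frac{L\Delta}{Kn_{\max}T}},\qquad\text{whereas}\qquad
\Rc(n,\gamma)\ge c\,\sigma\sqrt{\frac{L\Delta}{Kn_{\min}T}}
\]
for all rates of the form $\gamma_t=\phi(n_{t-h+1},\dots,n_t)$, $t\ge h-1$. The function $\phi$ may be chosen with knowledge of the whole sequence.
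\end{Theorem}

\begin{Remark}\normalfont
The case $h=1$ includes constant, square-root and linear scaling with any tuning. Thus the factor $n_{\min}$ in \eqref{eq:source} is the true worst case of the rule in \cite{shen}, even when about half of the rounds have $n_{\max}$ clients.
\end{Remark}

\subsection{Causal learning rates}

A \emph{causal rule} chooses $\gamma_t$ as a deterministic function of $n_0,\dots,n_t$. It may also use $T$, $K$, $L$, $\Delta$, $\sigma$ and given bounds $n_{\min},n_{\max}$. Its competitive ratio is the maximum of $\Rc(n,\gamma)/\Rc^*(n)$ over $n\in\{n_{\min},\dots,n_{\max}\}^T$.

\begin{Theorem}\label{thm:causal}
Suppose Assumptions~\ref{as:smooth}--\ref{as:rate} hold. Fix $K\ge1$ and integers $0\le n_{\min}<n_{\max}$. Let $\kappa=n_{\max}/n_{\min}$ if $n_{\min}\ge1$, and $\kappa=T$ if $n_{\min}=0$. If $\kappa\ge32$ and $T\ge T_0(\nu,n_{\min},n_{\max})$, then
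\[
\inf_{\text{\rm causal rules}}\ \max_n\ \frac{\Rc(n,\gamma)}{\Rc^*(n)}\ \asymp\ \frac{\log\kappa}{\log\log\kappa}.
\]
\end{Theorem}

\begin{Remark}\normalfont
The obstacle is a supply of clients that fades geometrically. A rule that waits for a recovery creates a long stall. A rule that stops waiting takes a noisy step, and the recovery may come immediately afterwards. The matching rule is \eqref{eq:rule}. It normalizes $n_t$ by recent participation at $\mathcal{O}(\log\kappa)$ time scales, and drops a scale once that scale has injected too much noise.
\end{Remark}

\subsection{EH scheduler design}

Theorem~\ref{thm:offline} suggests that a scheduler should minimize $W(n)$, which requires balance only across windows. For $m\le T/2$, the Cauchy--Schwarz inequality gives $\sum_t1/N_t(m)\ge T^2/(4m\sum_tn_t)$. Hence
\begin{equation}\label{eq:Wlow}
W(n)\ge\min\Big\{\frac T2,\ T\sqrt{\frac{\nu}{\sum_tn_t}}\Big\}.
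\end{equation}

Consider the independent Bernoulli arrivals of \cite{shen}, with fixed rates $\lambda_i\in(0,1)$, total rate $\Lambda=\sum_i\lambda_i$ and a fixed initial charge. Let $m=\lceil\sqrt{\nu T/\Lambda}\rceil$. By Chernoff and union bounds, two facts hold with probability tending to one as $T\to\infty$. Every scheduler has $\sum_tn_t\le2\Lambda T$, and so $W\ge\sqrt{\nu T/(2\Lambda)}$. Greedy with $E_{\max}=1$ has $N_t(m)\ge\Lambda m/2$ for all $t$.

On the Greedy sequence, the causal rates $\gamma_t=n_t/(\Lambda m)$ then satisfy \eqref{eq:drift}, $\mu_0\le3m$ and $\sum_tw_t\le2$, so that $\Phi\le9m$. For these arrivals, larger batteries and better balancing therefore improve $\Rc$ by at most a constant factor. This holds even though Greedy has empty rounds with probability tending to one. The losses in Theorems~\ref{thm:memory} and~\ref{thm:causal} concern sequences whose participation level changes over time.

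\section{Illustrative Examples}

In both examples, $\nu$ and $M$ are fixed and $T$ is large.

\mypara{The order of rounds matters.}
Let half of the rounds have one client and half have $M$. If the two kinds alternate, then $W\asymp\sqrt{\nu T/M}$. If they form two contiguous halves, then $W\asymp\sqrt{\nu T}$, since for $m\le T/4$ at least $T/4$ windows have $N_t(m)=m$. No function of the histogram of $n$, such as its minimum or mean, can therefore describe $\Rc^*$.

\mypara{A single outage.}
Let $n_t=M$ except for $D$ consecutive empty rounds. Then $W\asymp D+\sqrt{\nu T/M}$. The lower bound follows from \eqref{eq:Wlow} and from $W_m=\infty$ for $m<D$. The upper bound uses $m=\min\{T,2D+\lceil\sqrt{\nu T/M}\rceil\}$. An outage thus changes the order of the best error of parallel SGD only if it lasts much longer than $\sqrt{\nu T/M}$ rounds.

\section{Conclusions}

For smooth non-convex losses, IID data and deterministic rates that ignore the gradients, the bound of \cite{shen} is tight for time-invariant rules with fixed memory. Offline rates replace $n_{\min}$ by a sliding-window harmonic mean. Over long horizons, causality costs a worst-case factor of order $\log\kappa/\log\log\kappa$. Our lower bounds concern SGD under Assumption~\ref{as:rate} and a given participation sequence. They do not cover randomized or gradient-adaptive rates, variance reduction, or joint causal control of rates and batteries. The worst case of local SGD outside condition \eqref{eq:drift} is also not determined here.

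\newpage
\appendix

\section{Proof of Theorem~\ref{thm:formula}}

Replace $l(x;\xi)$ by $\Delta^{-1}l(\sqrt{\Delta/L}\,x;\xi)$ and $\eta_t$ by $L\eta_t$, and rescale $x_0$ accordingly. This divides all squared gradient norms by $L\Delta$. We may therefore assume
\[
L=\Delta=1,\qquad\sigma^2=K\nu,\qquad\eta_t=\gamma_t/K .
\]
Let $H_t:=1+\sum_{s<t}w_s$. Since $H_t$ is non-decreasing and $\mu_t$ is non-increasing,
\begin{equation}\label{eq:area}
\Phi_p=\text{area of }\ \Omega:=\bigcup_{t=0}^{T-1}[0,H_t]\times[0,\mu_t].
\end{equation}
Any interval of rounds can be cut from left to right into stalls $I_1,\dots,I_J$, each as long as possible. We call this its \emph{greedy partition}. It satisfies
\begin{equation}\label{eq:greedy}
1<\sum_{s\in I_j}\gamma_s\le2\qquad\text{for }j<J.
\end{equation}

\subsection{Upper bound}

Write $G_t:=\Eb\norm{\nabla f(x_t)}^2$ and $F_t:=\Eb f(x_t)-\inf f$.

\begin{Lemma}\label{lem:sample}
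Suppose \eqref{eq:drift} holds. Let $t'\le T-1$, and let $I_1,\dots,I_J$ be the greedy partition of $\{0,\dots,t'\}$. Then $\sum_{j}\max_{t\in I_j}G_t\le242H_{t'}$.
\end{Lemma}

\begin{Proof}
As in \cite{stich}, we follow the client average $z_{t,\tau}$ of the $x^i_{t,\tau}$. Empty rounds contribute nothing to the sums below. We have
\[
z_{t,\tau+1}=z_{t,\tau}-\eta_t(g_{t,\tau}+b_{t,\tau}+\zeta_{t,\tau}),\qquad
g_{t,\tau}=\nabla f(z_{t,\tau}),\quad b_{t,\tau}=\frac1{n_t}\sum_i\nabla f(x^i_{t,\tau})-g_{t,\tau},
\]
where the $\zeta_{t,\tau}$ are martingale differences with $\Eb\norm{\zeta_{t,\tau}}^2\le K\nu/n_t$.

Let $V_\tau=\Eb\,n_t^{-1}\sum_i\|x^i_{t,\tau}-z_{t,\tau}\|^2$, which is half the mean squared pairwise distance between clients. The map $x\mapsto x-\eta_t\nabla f(x)$ is $(1+\eta_t)$-Lipschitz and the noise is centered. Hence $V_0=0$ and $V_{\tau+1}\le(1+\eta_t)^2V_\tau+\eta_t^2K\nu$. Since $(1+\eta_t)^{2K}\le8$, we get $\Eb\norm{b_{t,\tau}}^2\le V_\tau\le8\nu\gamma_t^2$. If $K=1$, then $b_{t,0}=0$ is the only drift term. Under \eqref{eq:drift} we thus have
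\begin{equation}\label{eq:errors}
\sum_\tau\eta_t\Eb\norm{b_{t,\tau}}^2\le8w_t,\qquad\sum_\tau\eta_t^2\Eb\norm{\zeta_{t,\tau}}^2\le w_t .
\end{equation}

Put $D_t:=\sum_\tau\eta_t\Eb\norm{g_{t,\tau}}^2$. Smoothness and $\eta_t\le1$ give
\[
\Eb f(z_{t,\tau+1})\le\Eb f(z_{t,\tau})-\frac{\eta_t}2\Eb\norm{g_{t,\tau}}^2+\frac{\eta_t}2\Eb\norm{b_{t,\tau}}^2+\frac{\eta_t^2}2\Eb\norm{\zeta_{t,\tau}}^2 .
\]
Summing and using \eqref{eq:errors},
\begin{equation}\label{eq:descent}
F_{t'}+\frac12\sum_{t<t'}D_t\le5H_{t'} .
\end{equation}

Let $I$ be an interval with $\sum_{s\in I}\gamma_s\le2$, and let $D_I,w_I$ be the sums of $D_s,w_s$ over $I$. Take any two points $z,z'$ of the averaged path during these rounds, including its endpoint. Apply Cauchy--Schwarz to the $g$ and $b$ terms and orthogonality to the $\zeta$ terms. This gives
\[
\Eb\norm{z-z'}^2\le3(2D_I+16w_I+w_I),
\]
and consequently
\begin{equation}\label{eq:compare}
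\Eb\norm{\nabla f(z')}^2\le2\Eb\norm{\nabla f(z)}^2+12D_I+102w_I .
\end{equation}
For $j<J$, \eqref{eq:greedy} shows that some $z=z_{s,\tau}$ with $s\in I_j$ has $\Eb\norm{\nabla f(z)}^2\le D_{I_j}$. Hence $\max_{t\in I_j}G_t\le14D_{I_j}+102w_{I_j}$.

For $j=J$, apply \eqref{eq:compare} with $I=I_J\setminus\{t'\}$ and $z=x_{t'}$. Smoothness gives $G_{t'}\le2F_{t'}$, so $\max_{t\in I_J}G_t\le4F_{t'}+12D_I+102w_I$. By \eqref{eq:descent}, the sum over $j$ is at most $(28\cdot5+102)H_{t'}$.
\end{Proof}

Let $\beta_t\le\mu_t$ be the weight of the longest stall that starts at $t$. If $\beta_t=0$, then $p_t=0$. Group the other rounds into the classes $\mathcal{A}_k=\{t:2^k\le\beta_t<2^{k+1}\}$, $k\in\mathbb{Z}$. For each nonempty class let $t'_k=\max\mathcal{A}_k$.

If $I$ is a stall and $t$ is the first round of $I\cap\mathcal{A}_k$, then $I\cap\mathcal{A}_k$ has weight at most $\beta_t<2^{k+1}$. Lemma~\ref{lem:sample} with $t'=t'_k$ therefore gives
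\[
\sum_{t\in\mathcal{A}_k}p_tG_t\le242\cdot2^{k+1}H_{t'_k}.
\]
The rectangles $[0,H_{t'_k}]\times(2^{k-1},2^k]$ are disjoint and lie in $\Omega$. By \eqref{eq:area}, $\sum_k2^{k-1}H_{t'_k}\le\Phi_p$. Hence $\sum_tp_tG_t\le968\,\Phi_p$. \hfill$\blacksquare$

\subsection{Lower bound}

We use the Poincar\'e--Miranda theorem \cite{kulpa}. It states that a continuous map $\Gamma:[0,\pi]^q\to\Rb^q$ has a zero if, for every $k$, $\Gamma_k(v)\le0$ whenever $v_k=0$ and $\Gamma_k(v)\ge0$ whenever $v_k=\pi$.

\mypara{The instance.}
Let $\psi$ be the even function with $\psi(0)=0$ and
\[
\psi'(a)=\operatorname{dist}\big(a,\{2^j:j\in\mathbb{Z}\}\big)\qquad\text{for }a>0 .
\]
It is nonnegative and $1$-smooth, so $\psi'^2\le2\psi$. Summing the areas of the triangles under $\psi'$ gives $\psi(2^j)=4^j/12$.

Let $\chi:\Rb\to[0,1]$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\chi(1+s)=10s^3-15s^4+6s^5$ for $s\in[0,1]$. Then $\chi$ is $C^2$, $|\chi'|\le2$ and $|\chi''|\le6$.

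Set $\bar k=\lfloor\log_4H_{T-1}\rfloor$, $e_k=4^k/384$ and $d_0=1+(K\sum_tn_t)^2$. For $x=(y,u)\in\Rb^{d_0}\times\Rb^{\bar k+1}$ define
\[
P(y)=1+\sum_{j=1}^{d_0}\psi(y_j),\qquad
\Theta(P,u)=P+\frac12\sum_{k=0}^{\bar k}e_k\,\chi\Big(\frac P{e_k}\Big)\cos\frac{u_k}{\sqrt{e_k}},\qquad
f(x)=\frac{\Theta(P(y),u)}{16}.
\]
Each client draws $\xi=(j,\epsilon)$ uniformly from its own copy of $\{1,\dots,d_0\}\times\{\pm1\}$, and
\[
l(x;\xi)=f(x)+\sigma\epsilon y_j .
\]
Assumption~\ref{as:noise} clearly holds. We start at $y=0$ and choose the initial $u$ below. The coordinates $y$ store the noise, and $u_k$ releases an amount of loss of order $e_k$.

\mypara{Assumption~\ref{as:smooth}.}
Only the terms with $e_k<P$ are nonzero, and these $e_k$ sum to at most $4P/3$. Hence $P/3\le\Theta\le5P/3$. In particular, $f\ge0$ everywhere and $f(0,u)\le1$.

At most one $k$ has $e_k<P<2e_k$, and only this $k$ contributes derivatives of $\chi$. Therefore
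\[
0\le\Theta_P\le2,\qquad|\Theta_{PP}|\le\frac6P,\qquad\norm{\nabla_u\Theta_P}\le\sqrt{\frac2P},\qquad\norm{\nabla_u^2\Theta}\le\frac12 .
\]
Also $\norm{\nabla P}^2\le2P$, and $\nabla P$ is $1$-Lipschitz. So $\nabla f$ is locally Lipschitz. Almost everywhere, the $yy$, $yu$ and $uu$ blocks of the Hessian of $16f$ have norms at most $14$, $2$ and $1/2$. This Hessian has norm at most $16$, so $f$ and every $l(\cdot;\xi)$ are $1$-smooth.

\mypara{Storing the noise.}
Let $\mathcal{E}$ be the event that all $K\sum_tn_t$ sampled indices $j$ are distinct. A union bound gives $\Pr(\mathcal{E})\ge1/2$. We work on $\mathcal{E}$.

A local step that does not sample $j$ maps $y_j$ to $y_j-\theta\psi'(y_j)$, where $\theta=\eta_t\Theta_P/16\in[0,1]$. This map fixes $0$. For $y_j\neq0$, it preserves the sign of $y_j$ and the dyadic interval $[2^i,2^{i+1})$ that contains $|y_j|$. Averaging values with a common sign and a common dyadic interval preserves both as well.

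Suppose $j$ is sampled in round $s$ and $\eta_s>0$. Then $|y_j|$ jumps from $0$ to $\eta_s\sigma$ at one client, and is at least $\eta_s\sigma/2$ at the end of that client's steps. It stays $0$ at the other clients. After aggregation $|y_j|\ge\eta_s\sigma/(2n_s)$, and the index is never sampled again. In all later rounds, $|y_j|$ is therefore at least some power of two that exceeds $\eta_s\sigma/(4n_s)$. Thus $\psi(y_j)\ge\eta_s^2\sigma^2/(192n_s^2)$.

Round $s$ samples $Kn_s$ indices, and $K\eta_s^2\sigma^2/n_s=w_s$. Whatever the initial $u$, the server model in round $t$ satisfies
\begin{equation}\label{eq:stored}
P\ge H_t/192 .
\end{equation}

\mypara{Timing the release.}
For $0\le k\le\bar k$, let $t_k$ be the first round with $H_{t_k}\ge4^k$. Choose a stall $U_k\subseteq\{t_k,\dots,T-1\}$ of weight $\mu_{t_k}$, and let $a_k$ be its first round. By \eqref{eq:stored}, $\chi(P/e_k)=1$ at $x_t$ for all $t\in U_k$.

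Put $v_k=u_k/\sqrt{e_k}$, and let $v_k(t)$ be its value at $x_t$. A local step acts as
\[
v_k\mapsto v_k+\frac{\eta_t}{32}\,\chi(P/e_k)\sin v_k .
\]
So the values $0$ and $\pi$ are fixed regardless of the other coordinates, and $|v_k(t+1)-v_k(t)|\le\gamma_t/32$.

Any two sample arrays in $\mathcal{E}$ differ by a signed permutation of the $y$ coordinates. Such a permutation preserves $f$ and the initial value $y=0$. On $\mathcal{E}$, the vector $v(t)$ is therefore a deterministic and continuous function of $v(0)$. Apply the Poincar\'e--Miranda theorem to
\[
\Gamma_k(v(0))=v_k(a_k)-\pi/2,\qquad v(0)\in[0,\pi]^{\bar k+1}.
\]
It yields a deterministic initial point for which $v_k(a_k)=\pi/2$ on $\mathcal{E}$, for all $k$ simultaneously. For $t\in U_k$ we then have $|v_k(t)-\pi/2|\le1/32$, and so
\[
\big(\partial_{u_k}f(x_t)\big)^2=\frac{e_k\sin^2v_k(t)}{1024}\ge\frac{e_k}{2048}.
\]
Different $k$ use different coordinates, so these contributions add:
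\[
\sum_tp_t\Eb\norm{\nabla f(x_t)}^2\ge\frac1{2\cdot2048\cdot384}\sum_{k=0}^{\bar k}4^k\mu_{t_k}.
\]
Finally, $\Omega$ has height $\mu_0=\mu_{t_0}$ above $[0,1)$, and height at most $\mu_{t_k}$ above $[4^k,4^{k+1})$. By \eqref{eq:area}, $\Phi_p\le4\sum_k4^k\mu_{t_k}$. The claim follows because $8\cdot2048\cdot384<10^7$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:offline}}

\begin{Lemma}\label{lem:window}
For any $n$ and $\gamma$, with $m=2\mu_0$,
\[
\sum_{t=0}^{T-1}w_t\mu_{t+1}\ge\frac\nu2\sum_{t=m}^{T-1}\frac1{N_t(m)} .
\]
\end{Lemma}

\begin{Proof}
Fix $t$ with $m\le t\le T-1$. Let $I_1,\dots,I_J$ be the greedy partition of $I=\{t-m,\dots,t-1\}$. We have $|I_1|\le\mu_0=m/2$, and $\mu_{s+1}\ge|I_{j+1}|$ for $s\in I_j$ and $j<J$. By \eqref{eq:greedy},
\[
\sum_{s\in I}\gamma_s\sqrt{\mu_{s+1}}\ge\sum_{j\ge2}\sqrt{|I_j|}\ge\sqrt{m/2}.
\]
In particular $N_t(m)>0$. Cauchy--Schwarz now gives $\sum_{s\in I}w_s\mu_{s+1}\ge\nu m/(2N_t(m))$. Sum over $t$, noting that each $s$ lies in at most $m$ windows.
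\end{Proof}

\begin{Lemma}\label{lem:blocks}
If $W_m(n)<\infty$, there are rates with $\Phi(n,\gamma)\le3W_m(n)$. They satisfy \eqref{eq:drift} if $K=1$, or if $N_t(m)\ge\max_sn_s^2$ for all $m\le t\le T-1$.
\end{Lemma}

\begin{Proof}
Choose a residue class modulo $m$ that carries at most a fraction $1/m$ of $\sum_{t=m}^{T-1}1/N_t(m)$. For each $t\in\{m,\dots,T-1\}$ in this class, set $\gamma_s=n_s/N_t(m)$ on the window $\{t-m,\dots,t-1\}$. Set all other rates to zero.

The rates in each such window sum to one. An interval of more than $3m$ rounds contains two of these windows before its last round, so $\mu_0\le3m$. Each window contributes $\nu/N_t(m)$ to $\sum_sw_s$. Hence $\Phi\le3m(1+\sum_sw_s)\le3W_m$. The last claim follows from $\gamma_sn_s=n_s^2/N_t(m)$.
\end{Proof}

If $2\mu_0\le T$, Lemma~\ref{lem:window} gives $\Phi\ge W_{2\mu_0}/2$. Otherwise $\Phi\ge T/2=W_T/2$. Together with Lemma~\ref{lem:blocks}, this shows
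\[
W(n)/2\le\inf_\gamma\Phi(n,\gamma)\le3W(n).
\]
Theorem~\ref{thm:formula} now gives the lower bound for all $K$ and the upper bound for $K=1$.

For $K>1$ and $1\le n_t\le n_{\max}$, let $m_0$ minimize $W_m$ and put $m=\min\{T,\max\{m_0,n_{\max}^2\}\}$. The sum in $W_m$ is non-increasing in $m$, so $W_m\le W+n_{\max}^2$. For this $m$, the rates of Lemma~\ref{lem:blocks} satisfy \eqref{eq:drift}, and Theorem~\ref{thm:formula} applies. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:memory}}

Let $D=\lceil\sqrt{\nu T/n_{\min}}\rceil$. Alternate $2h$ rounds of $n_{\min}$ clients with $2h$ rounds of $n_{\max}$ clients, except that the last $D+h$ rounds all have $n_{\min}$ clients.

Take $m=\lceil\sqrt{\nu T/n_{\max}}\rceil$. For large $T$, every window inside the periodic part has $N_t(m)\ge mn_{\max}/3$. There are at most $D+h$ other windows, and each has $N_t(m)\ge m$. Since $(D+h)/m$ stays bounded as $T\to\infty$,
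\[
W_m\le m+\frac{3\nu T}{mn_{\max}}+\frac{\nu(D+h)}m\le5m
\]
for large $T$. Theorem~\ref{thm:offline} gives the bound on $\Rc^*$.

Now let $g=\phi(n_{\min},\dots,n_{\min})$. The last $D$ rounds use the rate $g$, so they contain a stall of length at least $\min\{D,1/g\}$. In each period of $4h$ rounds, at least $h+1$ rounds also use $g$. For large $T$, at least $T/5$ rounds before the last $D$ therefore use $g$. By \eqref{eq:Phi},
\[
\Phi\ge\min\Big\{D,\frac1g\Big\}\Big(1+\frac{\nu Tg^2}{5n_{\min}}\Big)\ge\min\Big\{D,\ 2\sqrt{\frac{\nu T}{5n_{\min}}}\Big\}\ge\frac12\sqrt{\frac{\nu T}{n_{\min}}}.
\]
The lower bound of Theorem~\ref{thm:formula} completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:causal}}

\subsection{Upper bound}

\mypara{The rule.}
Let $W^-$ and $W^+$ be the values of $W$ on the constant sequences $n_{\max}$ and $n_{\min}$. Since $W$ is non-increasing in each $n_t$, we have $W^-\le W(n)\le W^+$. Also $W^+\le\kappa W^-$. For $n_{\min}=0$ this holds because $W^+=T$ and $W^-\ge1$. Let $\mathcal{M}$ be the set of powers of two in $[2W^-,4W^+]$, and put $a=\sqrt{2+\log_2\kappa}$. Then $|\mathcal{M}|\le a^2$.

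For each $m\in\mathcal{M}$, cut time into blocks $B_j=\{(j-1)m,\dots,jm-1\}$ with client totals $S_j$. For $t\in B_j$ with $j\ge2$ and $S_{j-1}>0$, define
\begin{equation}\label{eq:rule}
\gamma_t^{(m)}=\min\Big\{1,\ \frac{n_t}{a\,S_{j-1}^{1/4}Z_t^{3/4}}\Big\},\qquad Z_t=S_{j-1}+\sum_{s\in B_j,\ s\le t}n_s .
\end{equation}
In all other rounds $\gamma^{(m)}_t=0$. Scale $m$ is \emph{active} in round $t$ if
\[
\nu\sum_{s\le t:\ n_s>0}\frac{(\gamma_s^{(m)})^2}{n_s}\le\frac2{a^2}.
\]
The rule plays the largest $\gamma_t^{(m)}$ among the active scales. It is causal, and we show below that some scale is always active. Summing the budgets of the scales gives $\sum_tw_t\le2$, so
\begin{equation}\label{eq:three}
\Phi\le3\mu_0 .
\end{equation}

The rule satisfies \eqref{eq:drift} for large $T$. If $n_{\min}\ge1$, then $\gamma_t\le n_{\max}/W^-$, and $W^-\to\infty$ by \eqref{eq:Wlow}. If $n_{\min}=0$, then $\gamma_t\le n_{\max}/a$, and $a\to\infty$.

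\mypara{One scale stays active.}
Fix $n$, write $W=W(n)$, and take $m\in\mathcal{M}$ with $2W\le m<4W$. Let $m_0$ attain the minimum that defines $W$, so that $m_0\le W\le m/2$. A block $B_j$ with $jm\le T-1$ contains at least $m/2$ of the windows of length $m_0$ counted in $W_{m_0}$. Each of them has total at most $S_j$. Hence
\begin{equation}\label{eq:good}
\nu\sum_{j:\ jm\le T-1}\frac1{S_j}\le\frac{2W}m\le1 .
\end{equation}
In particular, these $S_j$ are positive. For each block with $j\ge2$,
\[
\sum_{t\in B_j}n_tZ_t^{-3/2}\le\int_{S_{j-1}}^\infty z^{-3/2}\,dz=2S_{j-1}^{-1/2}.
\]
So this block uses at most $2\nu/(a^2S_{j-1})$ of the budget. By \eqref{eq:good}, scale $m$ is always active, and $\gamma_t\ge\gamma_t^{(m)}$ for all $t$.

\mypara{Stalls are short.}
Consider a stall, and let $k$ be the number of complete blocks $B_j$ with $j\ge2$ that it contains before its last round. Its length is at most $(k+3)m$. Suppose $k>4a$, and put $q_j=S_j/S_{j-1}$ for these $k$ consecutive blocks.

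Each of these blocks has a positive rate $\gamma^{(m)}_t$, and all these rates sum to at most one. So the cap in \eqref{eq:rule} is not reached. Since $Z_t\le S_{j-1}+S_j$,
\[
1\ge\sum_j\frac{q_j}{a(1+q_j)^{3/4}}\ge\frac1{2a}\sum_j\min\{q_j,q_j^{1/4}\}.
\]
This has two consequences. At least $k/2$ of the blocks have $q_j\le4a/k<1$. The blocks with $q_j\ge1$ satisfy $\sum\log q_j\le4\sum q_j^{1/4}\le8a$.

On the other hand, $\prod_jq_j$ telescopes to a ratio of two positive totals of complete blocks. This ratio is at least $1/\kappa$ if $n_{\min}\ge1$, and at least $1/(n_{\max}T)$ if $n_{\min}=0$. For $T\ge n_{\max}$ it is at least $\kappa^{-2}$ in both cases. Therefore
\[
\frac k2\log\frac k{4a}\le2\log\kappa+8a .
\]
Thus every stall has either $k\le4a(\log\kappa)^{1/4}$ or $k\le8(2\log\kappa+8a)/\log\log\kappa$. Since $a\le C\sqrt{\log\kappa}$, both cases give $k\le C\log\kappa/\log\log\kappa$. By \eqref{eq:three},
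\[
\Phi\le C\,W\,\frac{\log\kappa}{\log\log\kappa}.
\]
The upper bound of Theorem~\ref{thm:formula} and the lower bound of Theorem~\ref{thm:offline} give the claimed ratio. \hfill$\blacksquare$

\subsection{Lower bound}

\mypara{Parameters.}
Write $q=32r^4$. If $n_{\min}\ge1$, let $r$ be the largest integer with $q^r\le\kappa$, and put $\bar n=n_{\min}q^r$. If $n_{\min}=0$, let $r$ be the largest integer with $q^r\le T^{1/4}$, and put $\bar n=1$. In both cases, for large $T$, we have $r\ge1$ and $r\ge c\log\kappa/\log\log\kappa$.

Let $m$ be the smallest multiple of $q^r$ that is at least $\sqrt{\nu T/\bar n}$. For large $T$,
\begin{equation}\label{eq:large}
\frac{\nu T}{\bar n}\le m^2\le\frac{2\nu T}{\bar n},\qquad(r+1)m\le\frac T8,\qquad m\bar nq^{-r}\ge\max\{4\nu,n_{\max}^2\}.
\end{equation}
A \emph{slot of level} $i\in\{0,\dots,r\}$ consists of $m$ rounds with client total $m\bar nq^{-i}$. If $n_{\min}\ge1$, each of its rounds has $\bar nq^{-i}$ clients. If $n_{\min}=0$, every $q^i$-th round has one client and the other rounds are empty.

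\mypara{The sequence.}
Fix a causal rule. Since it is deterministic, we may build $n$ while observing its rates. An \emph{episode} consists of slots of levels $0,1,2,\dots$ in this order. The rule \emph{commits} in a slot of level $i\ge1$ if its rates in that slot sum to at least $1/r$. The episode ends at the first commitment, or after level $r$ if there is none. Its last slot is called \emph{terminal}.

Let $Q$ be the sum of $\nu/S$ over the non-terminal slots of the episodes so far, where $S$ is the client total of the slot. We stop after the first episode that either has no commitment or brings $Q$ to at least $1/16$. Let $t_1$ be the next round. From $t_1$ on we set $n_t=\bar n$, and we regard the complete slots in this part as non-terminal slots of level $0$.

Each non-terminal slot of an episode adds at least $\nu/(m\bar n)\ge m/(2T)$ to $Q$. At least half of the slots in an episode are non-terminal. So every episode starts before round $T/4$, and $t_1\le T/2$. By \eqref{eq:large}, one episode adds at most $2\nu q^r/(m\bar n)\le1/2$ to $Q$. The final value therefore satisfies $Q\le1$.

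\mypara{The offline cost.}
Every window of $3m$ rounds contains two consecutive complete slots, and at least one of them is non-terminal. Each slot lies in at most $3m$ such windows. The slots after $t_1$ have $\sum\nu/S\le\nu T/(m^2\bar n)\le1$. Hence
\[
W_{3m}\le3m+3m(Q+1)\le9m .
\]
By \eqref{eq:large}, every such window has total at least $n_{\max}^2$. Lemma~\ref{lem:blocks} and Theorem~\ref{thm:formula} give
\begin{equation}\label{eq:opt}
\Rc^*(n)\le CL\Delta\,m/T .
\end{equation}

\mypara{The cost of the rule.}
We show that $\Phi\ge rm/3$. If the last episode has no commitment, its slots of levels $1,\dots,r$ form a stall, and $\Phi\ge\mu_0\ge rm$.

Otherwise every episode ends with a commitment, and $Q\ge1/16$. Consider an episode whose terminal slot has total $S$. By Cauchy--Schwarz, that slot contributes at least $\nu/(r^2S)$ to $\sum_tw_t$. The earlier slots of the episode have totals $qS,q^2S,\dots$, so they add at most $2\nu/(qS)$ to $Q$. Summing over the episodes,
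\[
\sum_{t<t_1}w_t\ge\frac q{2r^2}\,Q\ge r^2 .
\]
Let $\mu=\mu_{t_1}$. If $\mu\ge T/8$, then $\Phi\ge rm$ by \eqref{eq:large}. If $\mu<T/8$, apply Lemma~\ref{lem:window} to the rounds $t_1,\dots,T-1$, on which $n_t=\bar n$. It gives
\[
\sum_{t\ge t_1}w_t\mu_{t+1}\ge\frac\nu2\cdot\frac{T-t_1-2\mu}{2\mu\bar n}\ge\frac{\nu T}{16\mu\bar n}\ge\frac{m^2}{32\mu}.
\]
Since $\mu_{t+1}\ge\mu$ for all $t<t_1$, we obtain
\[
\Phi\ge r^2\mu+\frac{m^2}{32\mu}\ge\frac{rm}3 .
\]
Theorem~\ref{thm:formula} and \eqref{eq:opt} now give $\Rc(n,\gamma)/\Rc^*(n)\ge cr$. As $r\ge c\log\kappa/\log\log\kappa$, this proves the theorem. \hfill$\blacksquare$

\end{document}
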